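# How much can the group k-th largest norm operator gain from fuzzy group information?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group k-th largest norm (GKAN) operator uses a within-group factor $k$ to decide how far a possibly wrong group assignment is trusted. We determine how much it can gain and which $k$ is best. Let $q$ of $p$ coefficients be nonzero, with $L=\log(p/q)\to\infty$. Let the groups have size $m$, and let group $g$ contain $j_g$ nonzero coefficients of distinct magnitudes. For a noiseless Gaussian design, the sample size needed for exact recovery is asymptotic to $2L\max(1,\kappa/k)^2\sum_g\min(j_g,k)$ whenever this number is $o(p)$. The critical factor $\kappa$ does not depend on the accuracy of the assignment. It is asymptotic to $\sqrt m$ if $m\ll L$ and to $m/\sqrt{\pi L}$ if $m\gg L$. For orthogonal designs, $m\to\infty$, and signals made of $s$ groups and $t$ stray coefficients, optimally tuned GKAN attains the exact asymptotic minimax risk if and only if $t/(s\kappa)\to\infty$. Finally, for correct groups of size $m\ge L^2$, the best sum of $d$ such norms loses against the group LASSO a factor whose order is the square root of the $d$-fold iterated logarithm of $p/q$.

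**Keywords:** Group shrinkage | k-th largest norm | Minimax risk | Misspecified groups | Statistical dimension

## 1 Introduction

We work with the linear model

$$y=X\beta+\sigma\zeta,\qquad \zeta\sim N(0,I_n),\tag{1}$$

in which $\beta\in\mathbb R^p$ is sparse and the covariates have been divided into $G$ disjoint groups of sizes $p_1,\dots,p_G$. The LASSO (Tibshirani 1996) ignores this division. The group LASSO (Yuan and Lin 2006) and the $\ell_1/\ell_\infty$ penalty iCAP (Zhao et al. 2009) treat each group as a unit. The group LASSO improves on the LASSO when the division matches the support, and it can be worse otherwise (Huang and Zhang 2010).

Gao (2016) proposed a compromise for fuzzy assignments. Let $\|b\|_{(k)}$ be the sum of the $k$ largest absolute entries of $b$, called the KAN norm. The GKAN penalty is

$$\Omega(b)=\sum_{g=1}^G\|b_g\|_{(k_g)},\qquad k_g\in\{1,\dots,p_g\}.\tag{2}$$

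It gives the LASSO for $k_g=p_g$ and iCAP for $k_g=1$. Gao set $k_g=rp_g$, selected $r$ by an information criterion, and found in simulations that GKAN resists misassigned covariates. This suggests a trade-off, in which better group information calls for a smaller $k_g$. We ask whether such a trade-off exists, and how large the gain from (2) can be.

The closest earlier work concerns multi-task regression. By the classical identity $\|b\|_{(k)}=\min_u\{\|b-u\|_1+k\|u\|_\infty\}$, the penalty (2) with a common $k$ is that of the "dirty model" of Jalali et al. (2013). Building on Negahban and Wainwright (2011), they found a sharp threshold for signed support recovery with two tasks, that is, with groups of size two. Their tuning corresponds to $k=\sqrt2$, and for more tasks they gave sufficient conditions. Minimax rates, up to constants, are known for signals that are sparse both between and within groups (Abramovich and Grinshtein 2013; Cai et al. 2022; Li et al. 2023). Sums of KAN norms are SLOPE penalties (Bogdan et al. 2015). Zhang and Bu (2021) and Bu et al. (2025) studied SLOPE with few weight levels, but without groups.

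In this paper we compute the complexity of GKAN to first order as $q/p\to0$, where $q$ is the number of nonzero coefficients. The result is uniform in the group size, in $k$, and in the placement of the nonzero coefficients. Our criteria are exact recovery from a noiseless Gaussian design and worst-case risk under an orthogonal design. For large groups and untied coefficients there is no first-order trade-off: one value of $k$ is optimal for correct and incorrect assignments simultaneously. We then determine, for large equal groups, when GKAN is asymptotically minimax among all estimators. It is so when the assignment is sufficiently fuzzy, and it is not when the assignment is very accurate. For correct assignments, we determine how much of the loss is removed by adding further KAN norms. To our knowledge, these results are new.

Section 2 gives the first-order formula and the optimal $k_g$. Section 3 treats the minimax risk, and Sect. 4 treats sums of KAN norms. Section 5 contains a discussion. The proofs are in the Appendix.

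## 2 The complexity of GKAN

### 2.1 Sample size and risk

Throughout, $Z$ is a standard normal vector of the appropriate dimension and $\|\cdot\|$ is the Euclidean norm. We write $A\sim B$ for $A/B\to1$. For a norm $\Omega$ and $\beta\ne0$, put

$$D(\lambda)=E\,\mathrm{dist}^2(Z,\lambda\,\partial\Omega(\beta)),\qquad \delta=E\inf_{\lambda\ge0}\mathrm{dist}^2(Z,\lambda\,\partial\Omega(\beta)).$$

Thus $\delta\le D(\lambda)$, and $\delta$ is the statistical dimension of the descent cone of $\Omega$ at $\beta$. Two known results give these quantities their meaning.

**(A)** Let $\sigma=0$, let $X$ have independent $N(0,1)$ entries, and suppose $\delta\to\infty$. Fix $\varepsilon>0$. The probability that $\beta$ is the unique minimizer of $\Omega(b)$ subject to $Xb=y$ tends to one if $n\ge(1+\varepsilon)\delta$, and to zero if $n\le(1-\varepsilon)\delta$ (Amelunxen et al. 2014, Fact 2.8 and Sect. 7.1).

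**(B)** Let $\sigma>0$ and $X'X=nI$, and let $\hat\beta$ minimize $\|y-Xb\|^2+2\sigma\sqrt n\,\lambda\Omega(b)$. Then the risk $E\|X(\hat\beta-\beta)\|^2/\sigma^2$ is at most $D(\lambda)$. It tends to $D(\lambda)$ when $\beta$ is replaced by $c\beta$ and $c\to\infty$ (Oymak and Hassibi 2016, Theorem 1.1).

### 2.2 A first-order formula

Let $j_g$ be the number of nonzero coefficients in group $g$, and put $q=\sum_gj_g$ and $L=\log(p/q)$. We call $\beta$ *generic* if the nonzero coefficients within each group have distinct absolute values. By Lemma 1 in the Appendix, generic vectors are the hardest ones with a given support.

Define $\mu(m)$ and the *critical factor* $\kappa(m)$ by

$$P\{\|Z\|_1>\mu(m)\}=e^{-L}\quad(Z\in\mathbb R^m),\qquad \kappa(m)=\frac{\mu(m)}{\sqrt{2L}}.$$

As $L\to\infty$, Lemma 2 shows that $\kappa(m)\asymp\sqrt m+m/\sqrt L$ uniformly in $m$, and that

$$\kappa(m)\sim\sqrt m\quad\text{if }m=o(L),\qquad \kappa(m)\sim\frac m{\sqrt{\pi L}}\quad\text{if }L=o(m).\tag{3}$$

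For lower bounds we exclude rare types of groups by the following condition.

**(C)** For each pair $(p_g,k_g)$ that occurs, the groups with that pair contain at least $\alpha p$ covariates in total, where $\alpha>0$ is fixed.

Equal groups with a common $k$ satisfy (C) with $\alpha=1$.

**Theorem 1.** *Let $\Omega$ be the GKAN penalty (2), and put*

$$\rho=\max\Big\{1,\ \max_g\frac{\kappa(p_g)}{k_g}\Big\},\qquad \Delta=2L\rho^2\sum_{g=1}^G\min(j_g,k_g).$$

*For every $\varepsilon\in(0,1)$, the following hold once $L$ exceeds a constant depending only on $\varepsilon$ and $\alpha$.*

*(i) For every $\beta\neq0$, $\ \delta\le\inf_\lambda D(\lambda)\le(1+\varepsilon)\Delta$.*

*(ii) If $\beta$ is generic and (C) holds, then $\delta\ge\min\{(1-\varepsilon)\Delta,\ \alpha\varepsilon^2p/300\}$.*

*In particular, under the assumptions of (ii), $\delta\sim\inf_\lambda D(\lambda)\sim\Delta$ whenever $L\to\infty$ and $\Delta=o(p)$.*

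The LASSO pays $2L$ for every nonzero coefficient. GKAN pays for at most $k_g$ coefficients in group $g$. Its price per coefficient stays at $2L$ as long as every $k_g\ge\kappa(p_g)$. Below that point, the irrelevant groups can be held at zero only by raising $\lambda$, and the price is multiplied by $\rho^2$.

### 2.3 The choice of the group strength factors

**Corollary 1.** *Let $L\to\infty$ and $\Delta^*=2L\sum_g\min\{j_g,\kappa(p_g)\}$.*

*(i) If $\beta$ is generic, then $\delta\ge(1-o(1))\Delta^*$, uniformly over all factors $k_g$ that satisfy (C).*

*(ii) The factors $k_g=\min\{p_g,\lceil\kappa(p_g)\rceil\}$ give, for every $\beta\ne0$,*

$$\delta\le(1+o(1))\,2L\sum_g\min(j_g,k_g)\le(1+o(1))\,2Lq.$$

*If also $\min_gp_g\to\infty$, they give $\delta\le(1+o(1))\Delta^*$.*

The factors in (ii) depend on $\beta$ only through $L$, so they require no knowledge of the quality of the assignment. To first order they never lose against the LASSO, for which $\delta\sim2Lq$.

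For equal groups of size $m\to\infty$, the largest possible gain over the LASSO is $m/\kappa(m)$, attained when the support is a union of groups. By (3), this gain is $\sqrt m$ for $m\ll L$ and saturates at $\sqrt{\pi L}$ for $m\gg L$. In the latter case GKAN needs about $2q\sqrt{L/\pi}$ observations. This is of the order of the geometric mean of the LASSO's $qL$ and the group LASSO's $q$.

**Remark 1.** The rule $k_g=rp_g$ can lose an unbounded factor. Suppose that half of the covariates lie in groups of size $m_1=o(L)$ and half in groups of size $m_2\gg L$. Let $\beta$ be generic, with support equal to a union of large groups. For every $r$, we have $\Delta=2L\rho^2rq$ and $\rho r\ge\kappa(m_1)/m_1$. Theorem 1 therefore gives $\delta\ge(1-o(1))2Lq/\sqrt{m_1}$. The factors of Corollary 1 do better by at least $(1-o(1))\sqrt{\pi L/m_1}$, although all the small groups are irrelevant.

## 3 Minimax risk under a fuzzy group assignment

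From now on all groups have size $m$, and $\kappa=\kappa(m)$. For $s\ge1$ and $t\ge0$, let $\Theta(s,t)$ consist of the vectors supported on at most $s$ groups and at most $t$ further, stray covariates. The $s$ groups may contain any number of zeros. In this section $q=sm+t$ and $L=\log(p/q)$.

We use the orthogonal design and the risk in (B), with $\sigma$ known. Let $R^*$ be the minimax risk over $\Theta(s,t)$ among all estimators. Let $R_{\rm GKAN}$ be the infimum of the maximal risk of GKAN over all nonrandom tuning parameters. Each group may have its own $k_g$ and its own multiplier $\lambda_g$.

**Theorem 2.** *Suppose that $L\to\infty$ and $m\to\infty$.*

*(i) $R_{\rm GKAN}\sim2L(t+s\kappa)$. This value is attained with $k_g=\lceil\kappa\rceil$ and a common $\lambda\sim\sqrt{2L}$.*

*(ii) $R_{\rm GKAN}/R^*\to1$ if and only if $t/(s\kappa)\to\infty$.*

*(iii) $R_{\rm GKAN}/R^*\to\infty$ if and only if $t/(s\kappa)\to0$.*

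In terms of the misassigned fraction $f=t/q$, the condition in (ii) reads

$$f\sqrt{\min(m,L)}\to\infty.$$

Hence any fixed positive fraction of strays makes GKAN asymptotically minimax, with the exact constant. At such a fraction the risk of the LASSO is larger by the factor $1/f$. If $t\le G-s$, the strays can occupy distinct groups, and (B) shows that the group LASSO has maximal risk at least $tm$. When $m\gg L$, this exceeds $R_{\rm GKAN}$ by an unbounded factor.

These gains concern estimation. The following elementary observation shows that they do not carry over to exact selection.

**Proposition 1.** *Let $X$ have independent $N(0,1)$ entries, independent of $\zeta$, and fix $\lambda>0$ and the $k_g$. Suppose that $\beta\ne0$ and that every group contains a zero coefficient. Almost surely, any minimizer of $\|y-Xb\|^2+2\lambda\Omega(b)$ with the same support as $\beta$ also minimizes $\|y-Xb\|^2+2\lambda\|b\|_1$.*

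## 4 A composite of several KAN norms

By Theorem 2, GKAN is furthest from optimal when the groups are correct. We now allow $d$ KAN norms in each group:

$$\Omega(b)=\sum_{g=1}^G\sum_{l=1}^dc_l\|b_g\|_{(k_l)}=\sum_{g=1}^G\sum_{i=1}^mw_i|b_g|_{(i)},\qquad c_l\ge0.\tag{4}$$

Here $|b_g|_{(1)}\ge\dots\ge|b_g|_{(m)}$ are the ordered absolute entries. The weights range over $\mathcal W_d$, the set of nonzero vectors $w_1\ge\dots\ge w_m\ge0$ with at most $d$ distinct positive values.

Let $\beta$ be generic, with support equal to a union of $s$ groups, so that $L=\log(G/s)$. Let $\delta_d$ be the infimum of $\delta$ over $w\in\mathcal W_d$. For $Z\in\mathbb R^m$, define $\mu_j$ by $P\{\|Z\|_{(j)}>\mu_j\}=e^{-L}$. Put $\ell_0(x)=x$ and $\ell_{i+1}(x)=\max\{1,\log\ell_i(x)\}$.

**Theorem 3.** *Let $L\to\infty$.*

*(i) If $m\ge L^2$, then, uniformly in $d\ge1$ and with an absolute implied constant,*

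$$\frac{\delta_d}{sm}=\sqrt{\frac2\pi\,\ell_{d-1}(2L)}+O(1).$$

*(ii) If $m\le L^2$, then, uniformly in $d\ge 1$,*

$$\frac{\delta_d}s\sim m+\min\big\{\|w\|^2:\ w\in\mathcal W_d,\ \ w_1+\dots+w_j\ge\mu_j\text{ for all }j\le m\big\}.$$

*(iii) If $m\to\infty$ and $m=o(L)$, then*

$$\delta_d\sim\frac d2(16m)^{1/(2d)}\,sL\quad\text{for each fixed }d,\qquad \delta_m\sim\frac12\,sL\log m.$$

For comparison, the group LASSO satisfies $sm-1\le\delta\le s\{(\sqrt m+\sqrt{2L})^2+m+2\}$. The upper bound is (1.8) of Oymak and Hassibi (2016). The lower bound holds because its subgradient is unique on the $sm$ active coordinates.

For $m\ge L^2$, each additional KAN norm therefore adds one logarithm. The loss against the group LASSO is of order $\sqrt{\log(G/s)}$ with one norm, $\sqrt{\log\log(G/s)}$ with two, and so on. It is bounded if and only if $d\ge\log^*(G/s)-O(1)$, where $\log^*x$ is the number of logarithms needed to bring $x$ down to at most one. For $1\ll m\ll L$, no penalty of the form (4) has a bounded loss: at least a factor $(1-o(1))\frac14\log m$ remains.

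## 5 Discussion

The group strength factor of GKAN has a natural value. It is the ratio of the noise level of the $\ell_1$ norm of a group to the noise level of one coordinate. Under the conditions of Theorem 2, this choice attains the exact minimax constant once the misassigned fraction is much larger than $\min(m,L)^{-1/2}$.

Our results are first-order statements as $\log(p/q)\to\infty$, so the approximation may be slow. The tuning uses $L$ and $\sigma$, although for $m=o(L)$ the factor $k\sim\sqrt m$ needs neither. We have not treated correlated designs, overlapping groups or data-driven tuning. Tied magnitudes can make recovery easier than our lower bounds for generic vectors indicate.

## Appendix

We use Gaussian concentration, the Gaussian isoperimetric inequality, and the bound $\mathrm{Var}\,V(Z)\le1$ for 1-Lipschitz $V$ (Boucheron et al. 2013). Let $\xi\sim N(0,1)$, $\bar\Phi(x)=P(\xi>x)$ and $\eta(v)=E(|\xi|-v)_+$. Then $\eta(0)=\sqrt{2/\pi}$. For $v\ge0$, direct integration gives

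$$\tfrac12e^{-(v+2)^2/2}\le E(|\xi|-v)_+^2\le e^{-v^2/2},\qquad \tfrac12e^{-(v+2)^2/2}\le\eta(v)\le v^{-2}e^{-v^2/2}.\tag{5}$$

For nonincreasing weights $w\ge0$, let

$$P_w=\{z:\|z\|_{(j)}\le w_1+\dots+w_j\text{ for all }j\}.$$

This is the subdifferential at zero of $b\mapsto\sum_iw_i|b|_{(i)}$.

### Two lemmas

Let $\Omega(b)=\sum_g\sum_iw^g_i|b_g|_{(i)}$ be a norm with nonincreasing weights $w^g$, and let $S$ be the support of $\beta$. Write $Z_{g\setminus S}$ for the coordinates of $Z$ in group $g$ outside $S$. Put $P_g=P_{(w^g_{j_g+1},\dots,w^g_{p_g})}$ and

$$Q=\sum_g\sum_{i\le j_g}(w_i^g)^2,\qquad N(\lambda)=\sum_gE\,\mathrm{dist}^2(Z_{g\setminus S},\lambda P_g).$$

The lower bound in the next lemma is a variant of the comparison between $\delta$ and $\inf_\lambda D(\lambda)$ in Foygel and Mackey (2014).

**Lemma 1.** *We have $D(\lambda)\le|S|+\lambda^2Q+N(\lambda)$, with equality for generic $\beta$. For generic $\beta\ne0$ and every $\lambda_0>0$,*

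$$\sqrt\delta\ge\min\Big\{\sqrt{|S|-1+\lambda_0^2Q},\ \sqrt{N(\lambda_0)}\Big\}-4.$$

*Proof.* Define $u\in\mathbb R^S$ by giving the $i$-th largest nonzero coefficient of group $g$ the value $w_i^g$, with the sign of that coefficient. Ties are broken arbitrarily. Then $\|u\|^2=Q$.

Let $\Omega'$ be the penalty on $S^c$ with the remaining weights. The rearrangement inequality gives $\Omega(b)\ge u'b_S+\Omega'(b_{S^c})$. Equality holds at $\beta$, and it holds near $\beta$ if $\beta$ is generic. Hence $\partial\Omega(\beta)\supseteq\{u\}\times\prod_gP_g$, with equality in the generic case. This proves the first claim.

For the second, put

$$V_1=\mathrm{dist}(Z_S,\{\lambda u:\lambda\ge\lambda_0\}),\qquad V_2=\mathrm{dist}\Big(Z_{S^c},\lambda_0\prod_gP_g\Big).$$

The distance from $Z$ to $\lambda\partial\Omega(\beta)$ is at least $V_1$ for $\lambda\ge\lambda_0$, and at least $V_2$ for $\lambda\le\lambda_0$. So $\sqrt\delta\ge E\min(V_1,V_2)$.

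We have $EV_2^2=N(\lambda_0)$. By Jensen's inequality,

$$EV_1^2=|S|-1+E(\lambda_0\sqrt Q-\xi)_+^2\ge|S|-1+\lambda_0^2Q.$$

Each $V_i$ has variance at most one, so $E|V_i-(EV_i^2)^{1/2}|\le2$. The claim follows. □

Define $a$ by $\bar\Phi(a)=e^{-L}$, so that $a\sim\sqrt{2L}$. Note that $\mu_m=\mu(m)$.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. For all large $L$, uniformly in $1\le j\le m$, and with $Z\in\mathbb R^m$:*

*(a) $a\sqrt j\le\mu_j\le\sqrt j(\sqrt m+\sqrt{2L})$;*

*(b) $\max\{m/2,\ m\sqrt{2/\pi}-\sqrt m\}\le\mu_m\le m\sqrt{2/\pi}+\sqrt{2mL}$;*

*(c) $P\{\|Z\|_{(j)}>(1-\varepsilon)\mu_j\}\ge e^{-(1-\varepsilon)L}$;*

*(d) $E\big[\|Z\|^2\,1\{\|Z\|_{(j)}>(1+\varepsilon)\mu_j\}\big]\le me^{-(1+\varepsilon/2)L}$.*

*Proof.* Part (a) follows from $Z_1+\dots+Z_j\le\|Z\|_{(j)}\le\sqrt j\|Z\|$ and concentration of $\|Z\|$.

In (b), the upper bound is concentration of the $\sqrt m$-Lipschitz function $\|z\|_1$. Also, $\mu_m$ is at least the median of $\|Z\|_1$, which is within $\sqrt m$ of the mean. This gives $\mu_m\ge m\sqrt{2/\pi}-\sqrt m$, which exceeds $m/2$ for $m\ge12$. For $m<12$, use (a).

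The function $\|z\|_{(j)}$ is $\sqrt j$-Lipschitz, and $\varepsilon\mu_j\ge\varepsilon a\sqrt j$. The isoperimetric inequality therefore gives

$$P\{\|Z\|_{(j)}>(1-\varepsilon)\mu_j\}\ge\bar\Phi((1-\varepsilon)a),\qquad P\{\|Z\|_{(j)}>(1+\varepsilon)\mu_j\}\le\bar\Phi((1+\varepsilon)a).$$

The first bound implies (c). By the second bound and Hölder's inequality, the left side of (d) is at most

$$C_\varepsilon m\,\bar\Phi((1+\varepsilon)a)^{1/(1+\varepsilon)}\le C_\varepsilon me^{-(1+\varepsilon)a^2/2}.$$

This implies (d). □

### Proof of Theorem 1

For GKAN,

$$Q=\sum_g\min(j_g,k_g),\qquad P_g=\{z:\|z\|_\infty\le1,\ \|z\|_1\le(k_g-j_g)_+\}.$$

Put $\lambda_*=\rho\sqrt{2L}=\max\{\sqrt{2L},\max_g\mu(p_g)/k_g\}$. Then $\Delta=\lambda_*^2Q$, and Lemma 2(b) gives $p_g/k_g\le2\lambda_*$.

*Upper bound.* Take $\lambda=(1+\varepsilon)\lambda_*$, and let $K_g=\{z\in\mathbb R^{p_g}:\|z\|_\infty\le1,\ \|z\|_1\le k_g\}$. If $\|Z_g\|_1\le\lambda k_g$, then clipping the entries of $Z_g$ to $[-\lambda,\lambda]$ gives a point of $\lambda K_g$. Otherwise we use the point $0$. By (5) and Lemma 2(d),

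$$E\,\mathrm{dist}^2(Z_g,\lambda K_g)\le2p_ge^{-L}.$$

Project $Z_g$ onto $\lambda K_g$, delete the coordinates in $S$, and multiply by $(1-j_g/k_g)_+$. The result lies in $\lambda P_g$. The projection has norm at most $\|Z_g\|$, so

$$\mathrm{dist}(Z_{g\setminus S},\lambda P_g)\le\mathrm{dist}(Z_g,\lambda K_g)+\min(1,j_g/k_g)\|Z_g\|.$$

Squaring and summing gives

$$N(\lambda)\le4pe^{-L}+2\sum_g\frac{p_g}{k_g}\min(j_g,k_g)\le4q+4\lambda_*Q.$$

Lemma 1 now yields

$$D(\lambda)\le\{(1+\varepsilon)^2\lambda_*^2+4\lambda_*\}Q+5q.\tag{6}$$

This derivation only requires $|S|\le q=pe^{-L}$. When $|S|=q$, we also have $q\le\sum_g(p_g/k_g)\min(j_g,k_g)\le2\lambda_*Q$. Thus $D(\lambda)\le\{(1+\varepsilon)^2+14/\lambda_*\}\Delta$. Since $\lambda_*\ge\sqrt{2L}$ and $\varepsilon$ is arbitrary, (i) follows.

*Lower bound.* Take $\lambda_0=(1-\varepsilon)\lambda_*$. We claim that, for large $L$,

$$N(\lambda_0)\ge\min\{\Delta,\ \alpha\varepsilon^2p/32\}.\tag{7}$$

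Suppose first that $\lambda_*=\sqrt{2L}$. The constraint $\|z\|_\infty\le1$ and (5) give

$$N(\lambda_0)\ge\tfrac12(p-q)e^{-(\lambda_0+2)^2/2}\ge qe^{\varepsilon L/2}\ge2Lq\ge\Delta.$$

Otherwise $\lambda_*=\mu/k$, where $\mu=\mu(m)$ and $(m,k)$ is a pair shared by at least $\alpha p/m$ groups. For each such group, the $\ell_1$ constraint gives

$$\mathrm{dist}(Z_{g\setminus S},\lambda_0P_g)\ge m^{-1/2}\big(\|Z_{g\setminus S}\|_1-(1-\varepsilon)\mu\big)_+.\tag{8}$$

If $m\le L^2$, then $q\le\alpha p/(2m)$, so at least $\alpha p/(2m)$ of these groups have $j_g=0$. For each of them, Lemma 2(a) and (c) show that the right side of (8) exceeds $\varepsilon a/2\ge1$ with probability at least $e^{-(1-\varepsilon/2)L}$. Since $\mu\le3L^2$,

$$N(\lambda_0)\ge\frac{\alpha q}{2m}e^{\varepsilon L/2}\ge q\mu^2\ge\Delta.$$

If $m>L^2$, at most $2q/(\varepsilon m)\le\alpha p/(2m)$ of these groups have $j_g>\varepsilon m/2$. For each of the others, Lemma 2(b) gives

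$$E\|Z_{g\setminus S}\|_1-(1-\varepsilon)\mu\ge\frac{\varepsilon m}2\sqrt{2/\pi}-m\sqrt{2/L}\ge\frac{\varepsilon m}4.$$

By (8) and Jensen's inequality, each contributes at least $\varepsilon^2m/16$ to $N(\lambda_0)$. This proves (7).

Lemma 1 now gives $\sqrt\delta\ge\min\{(1-\varepsilon)\sqrt\Delta,\ \varepsilon\sqrt{\alpha p/32}\}-4$. Apply this with $\varepsilon/3$ in place of $\varepsilon$. Since $\Delta\ge2L$ and $p\ge e^L$, the term $-4$ is absorbed for large $L$, and (ii) follows. □

### Proof of Corollary 1

We have $\rho\min(j_g,k_g)\ge\min\{j_g,\kappa(p_g)\}$, so $\Delta\ge\Delta^*$. Also $\Delta^*\le2Lq=o(p)$. Theorem 1(ii) therefore gives (i).

By Lemma 2(b), $\kappa(m)\le(1+o(1))m$ uniformly in $m$. Hence $\rho\to1$ for the factors in (ii), and Theorem 1(i) applies. If $\min_gp_g\to\infty$, then $\min_g\kappa(p_g)\to\infty$, so rounding changes the bound by a factor $1+o(1)$. □

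### Proof of Theorem 2

Note that $\kappa\to\infty$, that $\kappa\le m$ eventually, and that $m=O(\kappa\sqrt L)$. In particular, $q=o\{L(t+s\kappa)\}$.

*The risk of GKAN.* For $k_g=\lceil\kappa\rceil$ we have $\lambda_*=\sqrt{2L}$, and $Q\le s\lceil\kappa\rceil+t$ on $\Theta(s,t)$. The upper bound in (i) follows from (B) and (6), with $\varepsilon$ tending to zero slowly.

For the lower bound, let $\beta^\circ$ be generic, with $s$ full groups and $t$ strays spread as evenly as possible over the other groups. Each of those groups receives at most $2me^{-L}+1\le\kappa$ strays. Thus $\Delta^*=2L(t+s\kappa)$ at $\beta^\circ$.

Let $D_k(\lambda)$ denote $D(\lambda)$ at $\beta^\circ$ for a common factor $k$. Take arbitrary $(\lambda_g,k_g)$, permute the groups of $c\beta^\circ$ uniformly at random, and let $c\to\infty$. The estimator acts on each group separately. By (B), its average risk therefore tends to $G^{-1}\sum_gD_{k_g}(\lambda_g)$. Every term is at least $(1-o(1))\Delta^*$ by Corollary 1(i). This proves (i).

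*A lower bound on $R^*$.* The class $\Theta(s,t)$ contains all $t$-sparse vectors. When $t\to\infty$ and $t/p\to0$, their minimax risk is asymptotic to $2t\log(p/t)$ (see Su and Candès 2016, Theorem 1.1). Hence

$$R^*\ge(1-o(1))2Lt\qquad\text{if }t\to\infty.\tag{9}$$

*An upper bound on $R^*$.* We show that

$$R^*\le(1+o(1))2Lt+o(Ls\kappa).\tag{10}$$

After rescaling, we observe $U=\beta+Z$. Put $\lambda=\sqrt{2L}$ and $\gamma^2=\theta(m+L)$, where $\theta\to\infty$ so slowly that $\gamma^2=o(L\kappa)$. Let $h$ clip every entry to $[-\lambda,\lambda]$. Estimate $\beta_g$ by $U_g$ if $\|h(U_g)\|>\gamma$, and by the soft-threshold estimate $U_g-h(U_g)$ otherwise.

The error in any group has norm at most $\|Z_g\|+\gamma$. The $s$ designated groups therefore contribute at most $2s(m+\gamma^2)=o(Ls\kappa)$.

Consider any other group, with $j$ nonzero entries. Its risk is at most the soft-threshold risk plus $E[\|Z_g\|^21\{\|h(U_g)\|>\gamma\}]$. By (B) and (5), the soft-threshold risk is at most $j(1+\lambda^2)+me^{-L}$. For the second term there are two cases.

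- If $j\lambda^2>\gamma^2/2$, it is at most $m\le2j\lambda^2/\theta$.
- If $j\lambda^2\le\gamma^2/2$, the event requires $\|Z_g\|^2>\gamma^2/2$, because $\|h(U_g)\|^2\le j\lambda^2+\|Z_g\|^2$. For $\theta\ge10$ this has probability at most $e^{-2L}$. By Cauchy–Schwarz, the term is at most $\sqrt3me^{-L}$.

These groups contribute at most $t(1+\lambda^2+2\lambda^2/\theta)+3q$ in total, which proves (10).

By (i) and (10), $R^*/R_{\rm GKAN}\le t/(t+s\kappa)+o(1)$. By (i) and (9), the reverse inequality holds up to $o(1)$ along every subsequence on which $t/(s\kappa)$ is bounded away from zero. Parts (ii) and (iii) follow. □

### Proof of Proposition 1

A minimizer $b$ with support $S$ also solves the problem restricted to the columns $X_S$. The residual $R$ of that problem is unique and depends only on $(X_S,\zeta)$. Hence, almost surely, either $R=0$ or $x_i'R\ne0$ for every column $x_i$ with $i\notin S$.

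The optimality condition is $X'R=\lambda z$ for some $z\in\partial\Omega(b)$. Since $b\ne0$, we have $z\ne0$ and so $R\neq0$. If some $j_g\ge k_g$, then $z_i=0$ at every zero coordinate of that group. Such a coordinate exists, which is a contradiction.

Thus $j_g<k_g$ for every $g$. It follows that $z_S=\mathrm{sign}(b_S)$ and $\|z\|_\infty\le1$. These are the optimality conditions of the LASSO. □

### Proof of Theorem 3

Here $|S|=sm$, $Q=s\|w\|^2$ and $N(\lambda)=(G-s)\psi(\lambda)$, where $\psi(\lambda)=E\,\mathrm{dist}^2(Z,\lambda P_w)$ and $Z\in\mathbb R^m$. Rescaling $w$ does not change $\delta$.

For $v\ge0$, put $H_z(v)=\sum_i(|z_i|-v)_+$. We have

$$H_z(v)=\max_{0\le j\le m}\{\|z\|_{(j)}-jv\},\qquad \|z\|_{(j)}=\min_{v\ge0}\{jv+H_z(v)\}.$$

Hence $z\in P_w$ if and only if $H_z\le H_w$, which is the usual criterion for weak majorization.

Let the distinct positive values of $w$ be $v_1>v_2>\cdots$, and continue this sequence by zeros. The function $H_w$ is nonnegative, and it is affine between consecutive values. Therefore

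$$\|w\|^2=2\int_0^\infty H_w(v)\,dv\ge\sum_{l=1}^dH_w(v_{l+1})(v_l-v_{l+1}).\tag{11}$$

Conversely, take $v_1>\dots>v_d>v_{d+1}=0$ and positive numbers $B_2,\dots,B_{d+1}$. Suppose that the integers $k_l=\lceil B_{l+1}/(v_l-v_{l+1})\rceil$ are nondecreasing and at most $m$. Use these $k_l$ in (4), with $c_l=v_l-v_{l+1}$. Then $H_w(v_l)\ge B_l$ for $l\ge2$. Since $H_z$ is convex and $H_w$ is affine between the $v_l$, we obtain

$$\|w\|^2\le\sum_lk_lv_l^2,\qquad P_w\supseteq\{z:\|z\|_\infty\le v_1,\ H_z(v_l)\le B_l\text{ for }2\le l\le d+1\}.\tag{12}$$

*Lower bound in (i).* The function $N$ decreases continuously from $(G-s)m$ to $0$, so we may scale $w$ to make $N(1)=smL$. Lemma 1 and $m\ge L^2$ then give

$$\frac\delta{sm}\ge\min\{\|w\|^2/m,\ L\}-1.$$

As $\sqrt{\ell_{d-1}(2L)}\le L$, it suffices to bound $B=1+\|w\|^2/m$ from below.

Put $\tau=\sqrt{2L}\,e^{-L/2}$, so that $\psi(1)\le m\tau^2$. Since $P_w\subseteq[-v_1,v_1]^m$, (5) implies $v_1\ge\sqrt{2L}-3$. Since $H_z(v)$ is $\sqrt m$-Lipschitz in $z$, we have $H_Z(v)\le H_w(v)+\sqrt m\,\mathrm{dist}(Z,P_w)$. Taking expectations gives

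$$H_w(v)\ge m\{\eta(v)-\tau\}.$$

Let $\bar v_l=\min(v_l,\sqrt{2L})$. In (11), replace each difference $v_l-v_{l+1}$ by the smaller $\bar v_l-\bar v_{l+1}$. Whenever the latter is positive, $v_{l+1}=\bar v_{l+1}$. Using $\tau\sqrt{2L}\le1$, we get

$$\sum_l\eta(\bar v_{l+1})(\bar v_l-\bar v_{l+1})\le B.$$

Thus $\bar v_l\le F(\bar v_{l+1})$ for the increasing function $F(x)=x+B/\eta(x)$. Define $x_d=F(0)=B\sqrt{\pi/2}$ and $x_l=F(x_{l+1})$ for $l<d$. By induction $x_l\ge\bar v_l$, and also $x_l\ge B\ge1$. For $x\ge B$, (5) gives

$$F(x)+3\le(3x+3)e^{(x+2)^2/2}\le e^{(x+3)^2/2}.$$

Hence $(x_{l+1}+3)^2\ge\log\{(x_l+3)^2\}$, while $(x_1+3)^2\ge2L$. It follows that

$$B\sqrt{\pi/2}+3\ge\sqrt{\ell_{d-1}(2L)},$$

as required.

*Upper bound in (i).* Put $v_l=\sqrt{\ell_{l-1}(2L)}$ for $l\le d$. We may assume that $v_d\ge4$. Otherwise, let $d'$ be the last index with $v_{d'}\ge4$. Then $v_{d'}<e^8$ and $\delta_d\le\delta_{d'}$, so the bound for $d'$ suffices.

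Now $v_l=\exp(v_{l+1}^2/2)\ge3v_{l+1}$ for $l<d$, and in particular $d\le L$. Set $v_{d+1}=0$ and $B_l=m\eta(v_l)+3\sqrt{mL}$. The $B_l$ increase with $l$ and the gaps $v_l-v_{l+1}$ decrease. Also $k_d\le m$ for large $L$. So (12) applies.

By concentration, the event that $H_Z(v_l)>B_l$ for some $l$ has probability at most $de^{-9L/2}\le e^{-2L}$. Off this event, clipping $Z$ to $[-v_1,v_1]^m$ gives a point of $P_w$. By (5) and Cauchy–Schwarz, $\psi(1)\le3me^{-L}$. Hence $N(1)\le3sm$.

By (5), $v_l\eta(v_{l+1})\le v_{l+1}^{-2}$ for $l<d$. Therefore

$$\|w\|^2\le mv_d\sqrt{2/\pi}+\frac32\sum_{l<d}\frac m{v_{l+1}^2}+\frac92\sqrt{mL}\sum_lv_l+\sum_lv_l^2.$$

The three sums are dominated by geometric series. The last three terms are therefore $O(m+L\sqrt m+L)=O(m)$. Lemma 1 completes the proof of (i).

*Proof of (ii).* Scale $w$ so that $w_1+\dots+w_j\ge\mu_j$ for all $j$, with equality for some $j=j_0$. Then $a^2\le\|w\|^2\le m\mu_{j_0}^2=O(L^6)$. Fix $\varepsilon\in(0,1/2)$.

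We have $Z\in(1+\varepsilon)P_w$ unless $\|Z\|_{(j)}>(1+\varepsilon)\mu_j$ for some $j$. By Lemma 2(d), $\psi(1+\varepsilon)\le m^2e^{-(1+\varepsilon/2)L}\le e^{-L}$. Lemma 1 gives

$$\delta\le s\{m+(1+\varepsilon)^2\|w\|^2+1\}.$$

On the other hand, by Lemma 2(c), $\|Z\|_{(j_0)}>(1-\varepsilon)\mu_{j_0}$ with probability at least $e^{-(1-\varepsilon)L}$. On this event, the distance from $Z$ to $(1-2\varepsilon)P_w$ is at least $\varepsilon\mu_{j_0}/\sqrt{j_0}\ge\varepsilon a\ge1$. Thus $N(1-2\varepsilon)\ge se^{\varepsilon L}/2$, which exceeds $s(m+\|w\|^2)$ for large $L$. Lemma 1 with $\lambda_0=1-2\varepsilon$ gives the matching lower bound.

So $\delta\sim s(m+\|w\|^2)$ uniformly in $w$. Minimizing over $\mathcal W_d$ proves (ii).

*Proof of (iii).* By Lemma 2(a), $\mu_j\sim\sqrt{2jL}$ uniformly in $j\le m$. Part (ii) therefore gives $\delta_d\sim2sLA_d$, where

$$A_d=\min\{\|w\|^2:\ w\in\mathcal W_d,\ \ w_1+\dots+w_j\ge\sqrt j\text{ for all }j\le m\}.$$

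For $d=m$, the vector $w_j^*=\sqrt j-\sqrt{j-1}$ is feasible. Summation by parts gives $w'w^*\ge\|w^*\|^2$ for every feasible $w$. Hence $A_m=\|w^*\|^2\sim\frac14\log m$.

For fixed $d$, put $T=\frac14(16m)^{1/(2d)}$. It remains to show that $A_d\sim dT$.

For the upper bound, use (12) with $v_l=(4T)^{1-l}$ for $l\le d$, $B_l=1/(4v_l)$ for $2\le l\le d$, and $B_{d+1}=\sqrt m$. Since $v_d\sqrt m=T$, we have $k_l\sim T/v_l^2$ for every $l$, and $k_d\sim m/T$. So the $k_l$ are admissible and $\|w\|^2\le(1+o(1))dT$. If $\|z\|\le1$, then $\|z\|_\infty\le1$, $H_z(v)\le1/(4v)$ and $H_z(0)\le\sqrt m$. Thus $P_w$ contains the unit Euclidean ball, which makes $w$ feasible.

For the lower bound, a feasible $w$ has $v_1\ge1$ and $H_w(v)\ge\sqrt j-jv$ for $0\le j\le m$. Choosing $j=\lfloor1/(4v^2)\rfloor$ or $j=m$ gives

$$H_w(v)\ge\frac1{4v}-1\ \ \text{if }v\ge\frac1{2\sqrt m},\qquad H_w(v)\ge\frac{\sqrt m}2\ \ \text{if }v<\frac1{2\sqrt m},\qquad H_w(0)\ge\sqrt m.$$

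Let $i\le d$ be the last index with $v_i\ge1/(2\sqrt m)$. Put $c=1$ if $i=d$, and $c=1/2$ otherwise. By (11) and the arithmetic–geometric mean inequality,

$$\|w\|^2+v_1+\frac d4\ge\sum_{l<i}\frac{v_l}{4v_{l+1}}+c\sqrt m\,v_i\ge i\big(c\,4^{1-i}\sqrt m\big)^{1/i}.$$

The right side equals $dT$ if $i=d$, and it is of larger order if $i<d$. Since $v_1\le\|w\|$, we conclude that $A_d\ge(1-o(1))dT$. □
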